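# Minimum of Constrained OWA Aggregation Problem with Several Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coroianu and Fullér obtained a formula for the minimum of an ordered weighted average (OWA) of nonnegative variables under one linear constraint. We treat $m$ constraints with arbitrary signs, without assuming that they are comonotone. Maximizing their formula over the nonnegative combinations of the constraints gives a lower bound for the minimum, and shifting the cumulative weights by $m-1$ places gives an upper bound. For every $m\ge2$ we characterize the weights for which the lower bound is always exact. For fixed $m$ and rational data, we give an exact polynomial algorithm for unimodal weights and a fully polynomial approximation scheme for all nonnegative weights. For each rational piecewise linear quantifier, a concavity test decides whether the problem is polynomial for every fixed $m$ or NP-hard already for $m=2$.

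**Keywords:** OWA operators · Constrained OWA aggregation · Duality · Computational complexity

## 1 Introduction

OWA operators go back to Yager [15], who also posed the problem of optimizing them under linear constraints and modeled it as a mixed integer program [16]. Analytical solutions are known in special cases. The maximum under one constraint was found in [4] for equal coefficients and in [5] for arbitrary ones. The minimum under one constraint was found by Coroianu and Fullér in [6], who asked for an extension to more constraints. The closest subsequent works are [8], for any number of comonotone constraints, and [7], for two. Constraints are comonotone when one permutation sorts the coefficients of all of them, so that the order of an optimal solution is known in advance.

Without comonotonicity, minimization is a linear program if the weights are nonincreasing [13]. For nondecreasing weights, minimizing an OWA of linear functions over a polytope is NP-hard when the numbers of functions and constraints are unrestricted [3]. These results do not settle the case of two arbitrary constraints with nonmonotone weights.

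In this paper we extend the main theorem of [6] to $m$ arbitrary constraints. For all weights we obtain two bounds, which coincide when $m=1$ (Theorem 2). Our main result characterizes the weights for which the lower bound is an exact formula (Theorem 3). For fixed $m$ and rational data, we then solve the problem exactly for unimodal weights (Theorem 4), prove a complexity dichotomy for continuous, efficiently computable quantifiers that are concave near the origin (Theorem 5), and approximate the minimum to any relative accuracy for all weights (Theorem 6).

Several of our tools are classical. Linear programming duality is used as in [4–6], and merging the constraints into one is surrogate duality [10]. Majorization is used to convexify permutation-invariant sets in [12], and our dimension count is in the spirit of the duality gap estimates of [1]. The approximation scheme combines knapsack-type rounding and dynamic programming with bases of maximal volume, the barycentric spanners of [2].

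Section 2 fixes the notation and recalls the result of [6]. Section 3 contains the bounds and the characterization, and Sect. 4 treats a fixed number of constraints. Section 5 gives two examples, and Sect. 6 concludes.

## 2 Optimization of OWA Operators

For $x\in\mathbb R^n$, let $x_{(1)}\ge\dots\ge x_{(n)}$ be its sorted components, and put $T_k(x)=x_{(1)}+\dots+x_{(k)}$. For nonnegative weights $w_1,\dots,w_n$, put $W_k=w_1+\dots+w_k$ and $W_0=0$. Capital letters denote cumulative sums for other weight vectors too. We do not require $W_n=1$. The OWA operator is

$$F_w(x)=\sum_{k=1}^n w_kx_{(k)}=\sum_{k=1}^nW_k\,(x_{(k)}-x_{(k+1)}),\qquad x_{(n+1)}=0. \tag{1}$$

It is monotone and positively homogeneous. Write $1_S$ for the indicator vector of a set $S$. Every $x\ge0$ has a *level decomposition* $x=\sum t_S1_S$, with $t_S>0$ and with nonempty sets $S$ forming a chain. By (1), this decomposition satisfies $F_w(x)=\sum t_SW_{|S|}$.

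Given a real $m\times n$ matrix $A$ and $b\in\mathbb R^m$, we study the problem

$$\min F_w(x)\quad\text{subject to}\quad Ax\ge b,\ x\ge0. \tag{2}$$

If $b\le0$, then $x=0$ is optimal. We therefore assume, unless stated otherwise, that the system is *admissible*: it is feasible and $b$ has a positive component. Once the order of the variables is fixed, (2) is a linear program whose objective is bounded below. Hence the minimum is attained. We denote it by $\mu(w)$.

For nonincreasing weights, (2) is a linear program of polynomial size [13]. Indeed, $F_w=\sum_k(w_k-w_{k+1})T_k$ with $w_{n+1}=0$, and $T_k(x)=\min_\tau\{k\tau+\sum_i\max(x_i-\tau,0)\}$. In this case $F_w$ is also subadditive.

The result to be extended is the following.

**Theorem 1 ([6, Theorem 2]).** *For the single constraint $\alpha^Tx\ge1$, where all $\alpha_i>0$, we have*

$$\mu(w)=\min_{1\le k\le n}\frac{W_k}{T_k(\alpha)}.$$

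*If $k^*$ attains this minimum and $S$ indexes $k^*$ largest coefficients, then $1_S/T_{k^*}(\alpha)$ is optimal.*

## 3 Minimizing the Objective Function Under Several Constraints

Every $\lambda\ge0$ with $b^T\lambda=1$ yields a single valid constraint $(A^T\lambda)^Tx\ge1$. By feasibility, $A^T\lambda$ has a positive component. Theorem 1 thus suggests the quantity

$$\Phi(w)=\max_{\lambda\ge0,\ b^T\lambda=1}\ \ \min_{k:\,T_k(A^T\lambda)>0}\ \frac{W_k}{T_k(A^T\lambda)}. \tag{3}$$

We also need the *reduced weights* $\tilde w$, defined by their cumulative sums

$$\tilde W_0=0,\qquad \tilde W_k=k\min_{1\le j\le k}\frac{W_j}{j}.$$

Then $\tilde W_k\le W_k$, the ratio $\tilde W_k/k$ is nonincreasing, and

$$\tilde W_{k+1}=\min\Big\{W_{k+1},\ \frac{k+1}{k}\tilde W_k\Big\},\qquad 0\le\tilde w_{k+1}\le\frac{\tilde W_k}{k}\qquad(1\le k<n). \tag{4}$$

**Proposition 1.** *The maximum in (3) is attained, and*

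$$\Phi(w)=\min\Big\{\sum_S t_SW_{|S|}:\ t\ge0,\ A\sum_St_S1_S\ge b\Big\}, \tag{5}$$

*where $S$ runs over all nonempty subsets of $\{1,\dots,n\}$. Moreover, $\Phi(\tilde w)=\Phi(w)\le\mu(w)$. If $w$ is nonincreasing, then $\Phi(w)=\mu(w)$.*

*Proof.* The program in (5) is feasible and bounded below. Its dual is

$$\max\{b^T\lambda:\ \lambda\ge0,\ T_k(A^T\lambda)\le W_k\ \text{ for }k=1,\dots,n\}. \tag{6}$$

Let $\lambda\ge0$, $b^T\lambda=1$ and $s\ge0$. Then $s\lambda$ is feasible in (6) exactly when $s$ is at most the inner minimum in (3). Feasible points of (6) with nonpositive objective value are no better than $0$. This proves attainment and (5).

For every vector $c$, the ratio $T_k(c)/k$ is nonincreasing in $k$. Replacing $W$ by $\tilde W$ therefore leaves the feasible set of (6) unchanged, so $\Phi(\tilde w)=\Phi(w)$.

The level decomposition of an optimal solution of (2) is feasible in (5), so $\Phi(w)\le\mu(w)$. For nonincreasing weights, subadditivity gives $F_w(\sum t_S1_S)\le\sum t_SW_{|S|}$, which proves the reverse inequality. ∎

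If all rows of $A$ are nonincreasing, each $S$ in (5) can be replaced by $\{1,\dots,|S|\}$, and so $\mu(w)=\Phi(w)$ for all weights. This is the comonotone situation of [8]. In general the sets in (5) need not form a chain, and the next theorem bounds the resulting loss.

**Theorem 2.** *Consider problem (2) with any nonnegative weights and any admissible system of $m$ constraints. Define $w^+$ by $W_k^+=W_{\min\{k+m-1,\,n\}}$ for $k\ge1$. Then*

$$\Phi(w)\le\mu(w)\le\Phi(w^+).$$

*For $n\ge m\ge2$, no shift smaller than $m-1$ gives an upper bound for all such problems.*

*Proof.* Let $t$ be optimal in (5) for $w^+$, and put

$$\bar x=\sum_St_S1_S,\qquad y=\sum_St_S1_{\{1,\dots,|S|\}}.$$

Let $\Pi$ be the set of vectors $z$ with $T_j(z)\le T_j(y)$ for all $j$, and with equality for $j=n$. It is a permutation-invariant polytope in the nonnegative orthant. It contains $\bar x$, because $T_j(\bar x)\le\sum t_S\min\{j,|S|\}=T_j(y)$, with equality for $j=n$.

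The polyhedron $\{(z,s):z\in\Pi,\ s\ge0,\ Az\ge sb\}$ is bounded, since $b$ has a positive component. Choose a vertex $(z,s)$ maximizing $s$. Then $s\ge1$. Renumber the variables so that $z$ is nonincreasing. We claim that

$$z_{i+m-1}\le y_i\qquad(1\le i\le n-m+1). \tag{7}$$

Put $D_j=T_j(y)-T_j(z)\ge0$, with $D_0=D_n=0$. If (7) fails at $i$, then $z_j>y_j$ for $i\le j\le i+m-1$. Hence $D_{i-1}>\dots>D_{i+m-1}\ge0$, so $m$ consecutive terms are positive. There are therefore indices $p,q$ with

$$q-p\ge m+1,\qquad D_p=D_q=0,\qquad D_j>0\ \ (p<j<q).$$

If $p>0$, then $z_p\ge y_p\ge y_{p+1}>z_{p+1}$. If $q<n$, then $z_q>y_q\ge y_{q+1}\ge z_{q+1}$. Consequently, for every $h$ supported on $\{p+1,\dots,q\}$ with sum zero, we have $z\pm\varepsilon h\in\Pi$ for small $\varepsilon>0$.

The pairs $(h,\eta)$ with such an $h$ and $\eta\in\mathbb R$ form a space of dimension $q-p>m$. Some nonzero pair thus satisfies $Ah=\eta b$. For small $\varepsilon$, both points $(z,s)\pm\varepsilon(h,\eta)$ lie in the polyhedron, which is impossible at a vertex. This proves (7).

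The vector $z/s$ is feasible in (2). By (7) and $z_1\le y_1$,

$$\mu(w)\le F_w(z)\le\sum_{j=1}^nw_j\,y_{\max\{1,\,j-m+1\}}=\sum_St_SW^+_{|S|}=\Phi(w^+).$$

For the last assertion, let $w_m=1$ be the only nonzero weight, and take the constraints $x_i\ge1$ for $i\le m$. Then $\mu(w)=1$. With a shift smaller than $m-1$, singletons have cost zero in (5), so the bound would be $0$. ∎

For $m=1$ we have $w^+=w$, and we recover Theorem 1. To decide when the lower bound is exact for $m\ge2$, we need two further propositions. The first allows us to lower some cumulative weights without changing the minimum.

**Proposition 2.** *Let $u,w$ be nonnegative weight vectors, and let $1\le q\le n$. Suppose that $u_1\le\dots\le u_q$, that $U_k\le W_k$ for all $k$, and that $U_k=W_k$ whenever $k\le m$ or $k>q$. Then $\mu(w)=\mu(u)$. One linear program converts an optimal solution for $u$ into an optimal solution for $w$.*

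*Proof.* By (1), $\mu(u)\le\mu(w)$. Let $x$ be optimal for $u$, and renumber the variables so that it is nonincreasing. Put $v_i=\min\{x_i,x_{q+1}\}$, where $x_{n+1}=0$, and put $z=x-v$. Then $z\ge0$ is supported on $\{1,\dots,q\}$. Let $z'$ be a basic optimal solution of

$$\min\sum_{i\le q}u_iz'_i\quad\text{subject to}\quad Az'=Az,\quad z'\ge0,\quad z'_i=0\ \ (i>q). \tag{8}$$

It has at most $m$ positive components. By (1) and the rearrangement inequality,

$$F_w(z')=F_u(z')\le\sum_{i\le q}u_iz'_i\le\sum_{i\le q}u_iz_i=F_u(z).$$

Also $v_{(k)}=v_{(k+1)}$ for $k\le q$, so $F_w(v)=F_u(v)$. Since $v$ is constant on the first $q$ coordinates, one permutation sorts both $v$ and $z'$. Therefore

$$F_w(v+z')=F_w(v)+F_w(z')\le F_u(v)+F_u(z)=F_u(x).$$

Finally, $v+z'\ge0$ and $A(v+z')=Ax\ge b$. ∎

The second proposition describes the obstruction. For $N\ge1$, call an index $k$ an *$N$-notch* if $N<k\le n-N$ and there is a real $\sigma$ such that

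$$\tilde W_j>\tilde W_k+\sigma(j-k)\qquad\text{for }0<|j-k|\le N. \tag{9}$$

**Proposition 3.** *Suppose that there is an $N$-notch, and let $d_1,\dots,d_{2N}$ be integers with sum zero. There is an admissible system of two constraints with nonnegative coefficients such that $\Phi(w)=1$, and such that $\mu(w)=1$ if and only if some $N$ of the $d_i$ have sum zero. For rational weights, it can be constructed in polynomial time.*

*Proof.* Let $k,\sigma$ satisfy (9), and put $\ell(j)=\tilde W_k+\sigma(j-k)$. Taking $j=k\pm1$ in (9) and using (4), we obtain

$$0\le\tilde w_k<\sigma<\tilde w_{k+1}\le\tilde W_k/k.$$

Thus $\ell(0)>0$. The inequality $\tilde w_k<\tilde W_k/k$ also gives $\tilde W_k<\frac{k}{k-1}\tilde W_{k-1}$, so $\tilde W_k=W_k>0$ by (4).

Put $p=k-N$ and $q=k+N$, and define

$$c_i=\ell(p)/p\ \ (i\le p),\qquad c_i=\sigma\ \ (p<i\le q),\qquad c_i=0\ \ (i>q).$$

Note that $\ell(p)/p>\sigma>0$. For $1\le j\le p$ we have $T_j(c)=j\ell(p)/p<j\tilde W_p/p\le\tilde W_j$. For $p\le j\le q$ we have $T_j(c)=\ell(j)$. For $j\ge q$ we have $T_j(c)=\ell(q)<\tilde W_q\le\tilde W_j$. Hence

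$$c^T1_S\le W_{|S|}\qquad\text{for every nonempty }S, \tag{10}$$

with equality exactly for the sets $S_J=\{1,\dots,p\}\cup J$, where $J\subset\{p+1,\dots,q\}$ and $|J|=N$.

Set $h_{p+i}=\sigma d_i/(1+\max_j|d_j|)$ for $1\le i\le2N$, and let the other components of $h$ be zero. The constraints

$$(c+h)^Tx\ge1,\qquad(c-h)^Tx\ge1$$

are admissible and have nonnegative coefficients. By (10), $\lambda=(1/2,1/2)$ is feasible in (6), so $\Phi(w)\ge1$. Giving the coefficient $1/(2W_k)$ to two sets $S_J$ with complementary $J$ yields a feasible point of (5) of cost $1$. Thus $\Phi(w)=1$.

If $x$ is feasible and $F_w(x)=1$, its level decomposition satisfies

$$1\le c^Tx=\sum t_S\,c^T1_S\le\sum t_SW_{|S|}=1.$$

All its sets are then of the form $S_J$. Since they form a chain, $x=1_{S_J}/W_k$ for one $J$. Such a vector has $F_w(x)=c^Tx=1$, and it is feasible exactly when $h^T1_{S_J}=0$. This proves the equivalence.

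For each $k$, the slopes satisfying (9) form an open interval, possibly empty, whose endpoints are difference quotients of $\tilde W$. So a notch and a rational slope can be found in polynomial time. ∎

We can now state the main result.

**Theorem 3.** *Let $m\ge2$ and let $w$ be a nonnegative weight vector. The formula*

$$\min_{Ax\ge b,\ x\ge0}F_w(x)=\max_{\lambda\ge0,\ b^T\lambda=1}\ \ \min_{k:\,T_k(A^T\lambda)>0}\ \frac{w_1+\dots+w_k}{T_k(A^T\lambda)}$$

*holds for every admissible system of $m$ constraints if and only if*

$$\tilde w_1\ge\dots\ge\tilde w_n\qquad\text{and}\qquad\tilde W_k=W_k\ \text{ for }k\le\min\{m,n\}. \tag{11}$$

*If (11) holds, an optimal solution is obtained from at most two linear programs of polynomial size. If (11) fails, the formula fails for a system with nonnegative coefficients.*

*Proof.* Assume (11). By Proposition 1, $\mu(\tilde w)=\Phi(\tilde w)=\Phi(w)$, and one linear program finds an optimal solution for $\tilde w$. If $\tilde W=W$, we are done. Otherwise, let $q$ be the largest index with $\tilde W_q<W_q$. Then $q\ge2$, and by (4), $\tilde w_q$ is the mean of $\tilde w_1,\dots,\tilde w_{q-1}$. As $\tilde w$ is nonincreasing, $\tilde w_1=\dots=\tilde w_q$. Proposition 2 with $u=\tilde w$ now gives $\mu(w)=\mu(\tilde w)$ and the second linear program.

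For the converse, it suffices to use at most $m$ constraints, since constraints may be repeated. Suppose that $\tilde w_k<\tilde w_{k+1}$ for some $k$. By (4), $k\ge2$, so $k$ is a $1$-notch. Proposition 3 with $d=(1,-1)$ gives $\mu(w)>\Phi(w)$.

Suppose instead that $\tilde W_k<W_k$ for some $k\le m$. For the constraints $x_1\ge1,\dots,x_k\ge1$, monotonicity gives $\mu(w)=W_k$, whereas $\Phi(w)=\Phi(\tilde w)\le\tilde W_k$. ∎

Condition (11) does not force the weights to be monotone or even unimodal; see Example 1.

## 4 The Case of a Fixed Number of Constraints

In this section all data are rational and written in binary. We start with *unimodal* weights, meaning that $w_1\le\dots\le w_p\ge\dots\ge w_n$ for some $p$. They include the weights of medians and trimmed means, and they need not satisfy (11).

**Theorem 4.** *For unimodal weights, problem (2) is solved exactly by at most $n^{m-1}+1$ linear programs of polynomial size. In particular, it is solvable in polynomial time for every fixed $m$.*

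*Proof.* We first reduce to weights $u$ with $u_r\ge\dots\ge u_n$, where $r=\min\{p,m\}$. If $p\le m$, take $u=w$.

If $p>m$, put $E_k=\sum_{i=m+1}^k(w_i-w_m)$ for $m\le k\le n$. The summands are nonnegative up to some index, which is at least $p$, and negative afterwards. Let $q$ be the largest index with $E_q\ge0$. Then $q\ge p$, and $E_k\ge0$ for $m\le k\le q$. Define

$$u_k=w_m\ \ (m\le k\le q),\qquad u_{q+1}=w_{q+1}+E_q\ \ (\text{if }q<n),$$

and $u_k=w_k$ for the other indices. Then $W_k-U_k$ equals $E_k$ for $m\le k\le q$ and vanishes elsewhere. So Proposition 2 applies, at the cost of one linear program. If $q<n$, then

$$w_{q+1}\le u_{q+1}=w_m+E_{q+1}<w_m.$$

Hence $u_m\ge\dots\ge u_n$, as required.

To minimize $F_u$, enumerate the ordered tuples $(i_1,\dots,i_{r-1})$ of distinct indices. For each, require that $x_{i_1}\ge\dots\ge x_{i_{r-1}}$ and that these variables are at least as large as all the others. These regions cover the feasible set. On each of them, $F_u$ is $\sum_{j<r}u_jx_{i_j}$ plus an OWA of the remaining variables with nonincreasing weights. Each region therefore needs one linear program. ∎

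A common way to specify weights for all $n$ at once is a *quantifier* [17]. Here this means a continuous nondecreasing function $Q:[0,1]\to[0,1]$ with $Q(0)=0$ and $Q(1)=1$. It generates the weights with $W_k=Q(k/n)$. Put

$$\tilde Q(0)=0,\qquad\tilde Q(t)=t\inf_{0<s\le t}\frac{Q(s)}s .$$

**Theorem 5.** *Fix a quantifier $Q$ that is concave on some interval $[0,\delta]$, $\delta>0$, and whose values at rational points are rational and computable in polynomial time. (Every piecewise linear quantifier with rational vertices qualifies.) Consider problem (2) with the weights generated by $Q$.*

*(i) If $\tilde Q$ is concave, then $\mu(w)=\Phi(w)$ whenever $m\le\delta n$, and the problem is solvable in polynomial time for every fixed $m$.*

*(ii) If $\tilde Q$ is not concave, then the problem is NP-hard already for two constraints with nonnegative coefficients.*

*Proof.* (i) The ratio $Q(s)/s$ is nonincreasing on $(0,\delta]$, so $\tilde Q=Q$ on $[0,\delta]$. Let $1\le m\le\delta n$. We show that $\tilde W_k=\tilde Q(t)$ for $t=k/n$.

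By definition, $\tilde Q(t)\le\tilde W_k\le Q(t)$, so we may assume $\tilde Q(t)<Q(t)$. The infimum defining $\tilde Q(t)$ is then attained at some $s\in[\delta,t)$, and $\tilde Q(s)/s=\tilde Q(t)/t$. A concave function that meets a chord at an interior point coincides with that chord. Hence $\tilde Q$ is linear on $[0,t]$, and

$$\tilde Q(t)=k\tilde Q(1/n)=kW_1\ge\tilde W_k.$$

Thus $\tilde W_k=\tilde Q(k/n)$ for all $k$, and (11) follows. We apply the sufficiency part of Theorem 3, whose proof also covers $m=1$. If $n<m/\delta$ and $m$ is fixed, we solve one linear program for each of the boundedly many orders of the variables.

(ii) For $t>0$, monotonicity of $Q$ gives $\tilde Q(t)=\inf_{0<s\le1}Q(s)\max\{1,t/s\}$. So $\tilde Q$ is nondecreasing. Since $\tilde Q(t)/t$ is nonincreasing and $0\le\tilde Q\le Q$, the function $\tilde Q$ is continuous on $[0,1]$. We can therefore fix rationals $0<t_1<t_2<t_3\le1$ and $\gamma>0$ such that $\tilde Q(t_2)$ lies at least $2\gamma$ below the chord of $\tilde Q$ over $[t_1,t_3]$.

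Let $n$ tend to infinity through the multiples of a common denominator of the $t_i$. For each $s\in(0,t_i]$ and large $n$,

$$\tilde Q(t_i)\le\tilde W_{nt_i}\le\frac{nt_i\,Q(s)}{\lfloor ns\rfloor}.$$

Hence $\tilde W_{nt_i}\to\tilde Q(t_i)$. Put $p=nt_1$ and $q=nt_3$. For $p\le j\le q$, let $g(j)$ be $\tilde W_j$ minus the value at $j$ of the chord of $\tilde W$ over $[p,q]$. Then $g(p)=g(q)=0$, and $\min g\le-\gamma$ for large $n$.

By (4), the increments of $\tilde W$ on $[p,q]$ lie in $[0,1/p]$, and so does the slope of the chord. Thus $|g(j+1)-g(j)|\le1/p$. The first minimizer $k$ of $g$ is therefore at distance at least $\gamma p$ from both $p$ and $q$. For every positive integer $N\le\gamma p$, it is an $N$-notch: in (9), take $\sigma$ slightly smaller than the slope of the chord. So, given $N$, we can choose $n=O(N)$ for which an $N$-notch exists.

It is NP-complete to decide whether positive integers $a_1,\dots,a_{2N}$ can be split into two groups of $N$ numbers with equal sums [9, problem SP12]. Apply Proposition 3 with $d_i=2Na_i-\sum_ja_j$. The split exists if and only if $\mu(w)=1$. ∎

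For instance, let $Q$ have slopes $3/2,\,0,\,3/2$ on the three thirds of $[0,1]$. The values of $\tilde Q$ at $1/3,\,2/3,\,1$ are $1/2,\,1/2,\,3/4$, so case (ii) applies. Unless P = NP, Theorem 4 therefore does not extend to weights that first decrease and then increase. For the same reason, no formula that can be evaluated in polynomial time extends Theorem 1 to two constraints and all weights. Approximation, however, is always possible, without violating any constraint.

**Theorem 6.** *Fix $m$. Given nonnegative weights, a feasible system $Ax\ge b$, $x\ge0$ with $m$ constraints and arbitrary signs in $A$ and $b$, and $0<\varepsilon\le1$, one can find a feasible $x$ with $F_w(x)\le(1+\varepsilon)\mu(w)$ in time polynomial in the input length and $1/\varepsilon$. If $F_w$ is bounded above on the feasible set, one can likewise find a feasible point whose value is at least $1-\varepsilon$ times the maximum.*

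*Proof.* We treat both problems together. For a fixed order of the variables, the problem is a linear program with $m$ constraints in the nonnegative variables $x_{(k)}-x_{(k+1)}$. At a vertex, at most $m$ of these are positive. So some optimal solution $x^*$ has at most $m$ distinct positive values. By Cramer's rule they lie in $[2^{-L},2^L]$, for an integer $L$ that is computable in advance and polynomially bounded in the input length.

Put $\eta=1/\lceil4n/\varepsilon\rceil$ and $G=\{(1+\eta)^j:j\in\mathbb Z,\ |j|\le L/\eta\}$. Rounding the positive components of $x^*$ up to $G$ gives a vector $\hat x$ with at most $m$ distinct positive values and

$$x^*\le\hat x\le(1+\eta)x^*.$$

*The algorithm.* Let $a_1,\dots,a_n$ be the columns of $A$. Enumerate all choices of a set $\Theta\subset G$ with $|\Theta|\le m$, a possibly empty set $B$ of indices of linearly independent columns, and values $\theta_j\in\Theta$ for $j\in B$. There are polynomially many choices. For $v$ in the span $V$ of these columns, let $g(v)$ be its coordinate vector in the basis $(\theta_ja_j)_{j\in B}$.

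Call $z\in(\Theta\cup\{0\})^n$ *compatible* if $z_j=\theta_j$ for $j\in B$, and if $z_ia_i\in V$ and $\|g(z_ia_i)\|_\infty\le1$ for all $i$. The *signature* of $z$ consists of the number of occurrences of each value of $\Theta$, together with the integer vector

$$\sum_i\lfloor g(z_ia_i)/\eta\rfloor,$$

where the floor is taken componentwise.

Compatibility restricts each coordinate separately, and signatures are additive over the coordinates. For initial segments of any given length, there are at most $(n+1)^m(2n/\eta+1)^m$ signatures. Process the coordinates in order, keeping one partial vector for each signature reached. In polynomial time, this produces a representative $z$ of every signature of a compatible vector. For each representative, find a solution, if one exists, of

$$Ax\ge b,\qquad(1-2n\eta)z\le x\le(1+2n\eta)z. \tag{12}$$

All such solutions are nonnegative, because $2n\eta\le\varepsilon/2$. Return the best solution found.

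*Correctness.* Take for $\Theta$ the set of positive values of $\hat x$. Among the vectors $\hat x_ia_i$, choose a basis of their span with the largest absolute determinant, computed in any fixed coordinates on that span. Let $B$ be its index set and $\theta_j=\hat x_j$. By Cramer's rule and maximality, $\hat x$ is compatible.

Let $z$ be the representative with the same signature as $\hat x$. Then $z$ is a permutation of $\hat x$, and $\|g(A\hat x-Az)\|_\infty\le n\eta$. Moreover, $x_i^*=(1-\rho_i)\hat x_i$ with $0\le\rho_i\le\eta$. So $Ax^*\in V$ and $\|g(Ax^*-A\hat x)\|_\infty\le n\eta$.

Consequently, $\xi=g(Ax^*-Az)$ satisfies $\|\xi\|_\infty\le2n\eta$. Multiplying $z_j$ by $1+\xi_j$ for each $j\in B$ gives a vector whose image under $A$ is exactly $Ax^*$. Thus (12) is feasible. Since $F_w(z)=F_w(\hat x)$, monotonicity and homogeneity show that each of its solutions satisfies

$$(1-\tfrac\varepsilon2)F_w(x^*)\le F_w(x)\le(1+\tfrac\varepsilon2)(1+\tfrac\varepsilon4)F_w(x^*)\le(1+\varepsilon)F_w(x^*).$$

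This proves both assertions. ∎

In Theorems 4 and 6 the degree of the polynomial grows with $m$. Under the Exponential Time Hypothesis (ETH), this cannot be avoided. We use the standard splitting idea behind the lower bounds for $k$-SUM [14].

**Proposition 4.** *Assume ETH. There is $c>0$ such that, for each $m\ge4$, no algorithm decides whether $\mu(w)=0$ in time $O(I^{cm})$, where $I$ is the input length. This holds even if only one weight is nonzero. The same lower bound therefore applies to approximating the minimum within any finite factor.*

*Proof.* By the sparsification lemma [11] and the usual reduction from 3-SAT, ETH gives a $\kappa>0$ such that Subset Sum with $N$ positive integers of $O(N)$ bits cannot be solved in time $O(2^{\kappa N})$. We may assume that the target lies between $0$ and the total sum.

Put $k=\lfloor m/2\rfloor-1\ge m/5$, and split the integers into $k$ groups of size at most $\lceil N/k\rceil$. Introduce a nonnegative variable for every subset of every group. Require that the variables of each group sum to $1$. Require also that the sum of all variables, each multiplied by the sum of its subset, equals the target. These equations form an admissible system of $2k+2\le m$ inequalities.

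Let $w_{k+1}=1$ be the only nonzero weight. A feasible point has value zero exactly when one variable in each group equals $1$ and the others vanish. So $\mu(w)=0$ exactly when the target is a subset sum. Since $I\le2^{N/k}N^{O(1)}$, any $c<\kappa/5$ works. ∎

## 5 Two Examples with Non-comonotone Constraints

*Example 1.* Let $w=\frac1{20}(4,4,7,1,2,2)$, and consider the constraints

$$6x_1+3x_2+4x_3+4x_4+x_6\ge30,$$
$$2x_1+5x_2+4x_3+2x_4+6x_5+x_6\ge30.$$

The weights are not unimodal. However, $\tilde w=\frac1{20}(4,4,4,4,2,2)$, so (11) holds for $m=2$. For $\lambda=(\frac1{60},\frac1{60})$ we have $A^T\lambda=\frac1{30}(4,4,4,3,3,1)$, and the inner minimum in (3) is $3/2$.

The feasible point $x=(2,2,2,1,1,0)$ has $F_{\tilde w}(x)=3/2$, so it is optimal for $\tilde w$. For the original weights its value is $33/20$. We apply Proposition 2 with $q=3$. Here $v=(1,1,1,1,1,0)$ and $z=(1,1,1,0,0,0)$, and a basic optimal solution of (8) is $z'=(\frac12,0,\frac52,0,0,0)$. Hence $(\frac32,1,\frac72,1,1,0)$ is optimal for $w$, and $\mu(w)=3/2$.

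*Example 2.* Let $w=(\frac12,0,\frac12)$, with the constraints $x_1+x_2\ge1$ and $x_1+x_3\ge1$. Now $\tilde w=(\frac12,0,\frac14)$, so (11) fails. The smallest variable occurs in some constraint, so $x_{(1)}+x_{(3)}\ge1$. The point $(1,0,0)$ then shows that $\mu(w)=1/2$.

The choices $\lambda=(\frac12,\frac12)$ in (3) and $t_{\{1,2\}}=t_{\{1,3\}}=\frac13$ in (5) show that $\Phi(w)=1/3$. The choice $t_{\{1\}}=1$ gives $\Phi(w^+)\le1/2$. Thus the upper bound of Theorem 2 is attained here, while the lower bound is not.

## 6 Conclusions

For $m\ge2$ arbitrary constraints, the extension (3) of the formula of [6] is always exact precisely for the weights satisfying (11). For the other weights it provides bounds on both sides. With two constraints, exact minimization can already be NP-hard. For every fixed number of constraints, it is nevertheless polynomial for unimodal weights and has a fully polynomial approximation scheme for all nonnegative weights.

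Two questions remain. The proof of Theorem 5(ii) does not use concavity near the origin, but that of part (i) does, so the classification of quantifiers without this property is incomplete. It would also be useful to have a counterpart of Theorem 3 for maximization.
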